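\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{An Elementary Proof of Self-Synchronization in Linear Sensor Networks with Constant Propagation Delays and Nonreciprocal Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of a theorem of Scutari, Barbarossa and Pescosolido on finite networks of linearly coupled scalar integrators, with constant nonnegative weights and constant, link-dependent delays. The theorem says that the state derivatives reach a common value, for all measurements and all continuous initial conditions, exactly when the network is quasi-strongly connected, and it gives that value in closed form. Our proof of convergence makes no use of connectivity: on every directed graph, one differential inequality and the mean value theorem force the derivatives of any two solutions to approach each other. The topology only decides whether a linear algebraic system is solvable, and this is settled by looking at the smallest entry of a vector. We need no characteristic equation, invariance principle, Perron--Frobenius theory or estimate along paths.
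\end{abstract}

\section{Introduction and Motivations}

Sensors that have to agree on a decision without a fusion center can rely only on what they hear from their neighbors, and they hear it late and over unequal links. Agreement under delays has been studied at least since the work on mutually synchronized oscillators \cite{GK} and on asynchronous computation \cite[Sec.~7.3]{BT}. Scutari, Barbarossa and Pescosolido \cite{SBP} considered linearly coupled integrators, each driven by a local measurement, with constant nonnegative weights and arbitrary constant delays. Their main theorem identifies quasi-strong connectivity as the necessary and sufficient condition for the state \emph{derivatives} to agree whatever the measurements, and it expresses the common limit through the weights and the delays.

The convergence proofs that we know for such systems follow three routes. The first is spectral. The original proof, given in \cite{SBPJ}, combines the eigenvector structure of the Laplacian with a stability analysis based on the characteristic function of the delay equation. Atay \cite{Atay13,Atay16} treated the unforced system with the same delay law on all links. The argument in \cite{Atay16} is brief: Gershgorin's theorem locates the characteristic roots, and Jacobi's formula shows that the root at zero is simple. The passage from roots to trajectories, however, rests on the spectral theory of delay equations. The second route uses an invariance principle for functional differential equations \cite{PJM}, and so it also draws on a general theory.

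The third route is elementary, and it is the closest to ours. It shows that the gap between the largest and the smallest state contracts; see Moreau \cite{Moreau}, Proskurnikov and Calafiore \cite{PC}, Haskovec \cite{Haskovec} for all-to-all coupling, and Cicolani, Continelli and Pignotti \cite{CCP} for strongly connected networks with link-dependent delays. On a general network, this requires carrying a quantitative estimate from node to node until it has reached all of them.

In each of these routes, connectivity enters the proof of convergence. Here we keep the two apart. For the model of \cite{SBP}, our contributions are these: i) we show in a few lines that, on \emph{any} topology, a synchronized state attracts the derivatives of all solutions as soon as it exists; ii) we deduce the whole theorem from a minimum principle for vectors; iii) we show, with the same two lemmas, that on any topology every state derivative converges exponentially, though not necessarily to a common value.

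The ingredients have known sources. Inequality (\ref{gap}) below and the resulting bound on the states are the usual first step of the third route; see, e.g., \cite[Lemma~2.2]{CCP}. Lemma~\ref{minimum} is the classical discrete minimum principle, and the facts about the Laplacian that we derive from it are known; cf.\ \cite[App.~A]{SBPJ}. The idea that a derivative close to its supremum must stay there for long, which a bounded function cannot afford, appears in Feller's treatment of the renewal theorem \cite[Ch.~XI]{Feller} and, for iterations, in Ishikawa's work on nonexpansive maps \cite{Ishikawa}. What we add is the use of this idea to remove the graph from the convergence proof. No result of these works is assumed below.

\section{Reaching Consensus on the State Derivatives}

We first recall the model of \cite{SBP} and then write down the algebraic equation satisfied by its synchronized states.

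\subsection{How the Nodes Interact}

Each of $N$ nodes holds a real number $g_i=g_i(y_i)$, computed from its measurement $y_i$, and a scalar state obeying
\begin{equation}\label{system}
\begin{aligned}
\dot x_i(t)&=g_i+\frac{K}{c_i}\sum_{j=1}^N a_{ij}\bigl(x_j(t-\tau_{ij})-x_i(t)\bigr), && t>0,\\
x_i(t)&=\phi_i(t), && -\tau\le t\le 0.
\end{aligned}
\end{equation}
Here $a_{ij}$ and $\tau_{ij}$ are the weight and the delay of the link from $j$ to $i$, and neither needs to be symmetric. Our standing assumptions are those of \cite{SBP}: \textbf{a1)} $K>0$, $c_i>0$ and $a_{ij}\ge0$ are constants; \textbf{a2)} the delays are constants with $0\le\tau_{ij}\le\tau<\infty$; \textbf{a3)} the functions $\phi_i$ are continuous. Solutions are continuous on $[-\tau,\infty)$, and the method of steps gives exactly one for each initial condition. Inequalities between vectors are meant entrywise.

\subsection{Synchronized States}

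\begin{definition}[\cite{SBP}]\label{sync}
A \emph{synchronized state} is a solution $x^\star$ of (\ref{system}) whose components all have the same constant derivative $\omega^\star$. The system \emph{globally synchronizes} if it has such a solution and, from every initial condition, $\dot x_i(t)\to\omega^\star$ for all $i$ as $t\to\infty$.
\end{definition}

Define the Laplacian $L$ and the positive numbers $\mu_i$ by
\[
(Lp)_i=\sum_j a_{ij}(p_i-p_j),\qquad \mu_i=c_i+K\sum_j a_{ij}\tau_{ij}.
\]
Substituting $x_i^\star(t)=\omega t+p_i$ in (\ref{system}), we see that a synchronized state with derivative $\omega$ exists if and only if some $p\in\mathbb R^N$ satisfies
\begin{equation}\label{algebraic}
K(Lp)_i=c_ig_i-\omega\mu_i,\qquad i=1,\dots,N.
\end{equation}

\section{Necessary and Sufficient Conditions by Elementary Means}

Let $\mathscr G$ be the directed graph (digraph) with an edge from $j$ to $i$ whenever $a_{ij}>0$. A node is an \emph{ancestor} of $i$ if it equals $i$ or has a directed path to $i$. It is a \emph{root} if it is an ancestor of every node. The digraph is \emph{quasi-strongly connected} (QSC) if any two nodes have a common ancestor. In that case nodes $1,\dots,k$ have a common ancestor, by induction on $k$, so a root exists.

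We call a set $S$ of nodes \emph{closed} if it is nonempty and if $i\in S$ and $a_{ij}>0$ imply $j\in S$. The ancestors of a node form a closed set, and so do the roots, if there are any. Every closed set contains every root.

\begin{theorem}[\cite{SBP,SBPJ}]\label{main}
Assume \textbf{a1--a3} and fix any set of delays. Then system (\ref{system}) globally synchronizes for every $g\in\mathbb R^N$ if and only if $\mathscr G$ is QSC. More precisely:
\begin{enumerate}
\item If $\mathscr G$ is QSC, the unit vector $\gamma$ with $\gamma^TL=0$ is unique up to sign. With the appropriate sign, $\gamma_i>0$ if $i$ is a root and $\gamma_i=0$ otherwise. For every $g$, the system globally synchronizes, with
\begin{equation}\label{value}
\omega^\star=\frac{\sum_i\gamma_ic_ig_i}{\sum_i\gamma_ic_i+K\sum_i\sum_j\gamma_ia_{ij}\tau_{ij}}.
\end{equation}
\item If $\mathscr G$ is not QSC, the vectors $g$ for which the system globally synchronizes form a proper linear subspace of $\mathbb R^N$.
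\end{enumerate}
\end{theorem}

The quantifier on $g$ is left implicit in \cite{SBP}. It cannot be dropped, since for $g=0$ every network globally synchronizes, by Lemma~\ref{decay} below.

The proof also describes networks that are not QSC. We call \emph{root component} a closed set whose nodes are all ancestors of one another.

\begin{corollary}\label{general}
Assume \textbf{a1--a3}, and let $\mathscr G$ and $g$ be arbitrary. Then:
\begin{enumerate}
\item System (\ref{system}) has a solution $wt+p$, with $w,p\in\mathbb R^N$ and $Lw=0$, and every solution satisfies $\dot x(t)\to w$. On each root component, $w_i$ is given by (\ref{value}), computed for that component alone.
\item The convergence is exponential.
\end{enumerate}
\end{corollary}

We now prove the theorem in full. The corollary is not needed for this and is proved in the Appendix.

\subsection{Convergence Without Connectivity}

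Put $b_{ij}=Ka_{ij}/c_i$ and $\beta=\max_i\sum_jb_{ij}$. The difference of two solutions of (\ref{system}) satisfies, for $t>0$,
\begin{equation}\label{homogeneous}
\dot z_i(t)=\sum_j b_{ij}\bigl(z_j(t-\tau_{ij})-z_i(t)\bigr).
\end{equation}

\begin{lemma}\label{decay}
Let $z$ solve (\ref{homogeneous}) on any digraph, with all $|z_i|\le B$ on $[-\tau,0]$. Then $|z_i(t)|\le B$ for all $t$, and $\dot z_i(t)\to0$, for every $i$.
\end{lemma}

\begin{proof}
Suppose that $u$ solves (\ref{homogeneous}) on $(s,t)$ and that all its components are continuous and at most $M$ on $[s-\tau,t]$. Then $\dot u_i\le\beta(M-u_i)$ on $(s,t)$, so
\begin{equation}\label{gap}
M-u_i(t)\ \ge\ e^{-\beta(t-s)}\bigl(M-u_i(s)\bigr).
\end{equation}
We apply this first to $z$ and then to $\dot z$. Since $-z$ is also a solution, upper bounds suffice.

If some component of $z$ reached a level $M>B$, then (\ref{gap}), with $s=0$ and $t$ the first time this happens, would give $0\ge e^{-\beta t}(M-B)>0$. Hence $|z_i|\le B$, and $|\dot z_i|\le2\beta B$ by (\ref{homogeneous}).

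Differentiating (\ref{homogeneous}) shows that $\dot z$ solves the same equation for $t>\tau$. For $T>0$, let $M(T)$ be the supremum of $\dot z_j(t)$ over all $j$ and all $t\ge T$. It is bounded and nonincreasing, so it has a finite limit $M_\infty$. Take $h>0$, a node $i$ and a time $t\ge T+\tau+h$. By the mean value theorem, $\dot z_i(s)\le2B/h$ for some $s\in(t-h,t)$. Thus (\ref{gap}) gives
\[
M(T)-\dot z_i(t)\ \ge\ e^{-\beta h}\bigl(M(T)-\dot z_i(s)\bigr)\ \ge\ e^{-\beta h}\bigl(M(T)-2B/h\bigr).
\]
As this holds for all such $i$ and $t$,
\begin{equation}\label{drop}
M(T)-M(T+\tau+h)\ \ge\ e^{-\beta h}\bigl(M(T)-2B/h\bigr).
\end{equation}
The left side tends to zero as $T\to\infty$, so $M_\infty\le2B/h$. Since $h$ is arbitrary, $M_\infty\le0$.
\end{proof}

\subsection{Existence of a Synchronized State}

\begin{lemma}\label{minimum}
Let $S$ be closed and let $Lp\ge0$ on $S$. Then the nodes of $S$ where $p$ attains its minimum over $S$ form a closed set, on which $Lp=0$. In particular, $Lp$ cannot be strictly positive throughout a closed set.
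\end{lemma}

\begin{proof}
At such a node $i$, no term of the nonnegative sum $\sum_ja_{ij}(p_i-p_j)$ is positive. So every term vanishes, and $p_j=p_i$ whenever $a_{ij}>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{decay}, applied to $z=x-x^\star$, the system globally synchronizes if and only if (\ref{algebraic}) has a solution $(\omega,p)$, and then $\omega^\star=\omega$.

\emph{Part 1.} Let $R$ be the set of roots. Every closed set contains $R$, so Lemma~\ref{minimum}, with $S$ the set of all nodes, gives
\begin{equation}\label{roots}
Lp\ge0\quad\Longrightarrow\quad p_r=\min_ip_i\ \text{ and }\ (Lp)_r=0\quad\text{for all }r\in R.
\end{equation}
If $Lp=0$, applying this to $p$ and $-p$ shows that $p$ is constant. Hence $L$ has rank $N-1$, the vector $\gamma$ is unique up to sign, and the range of $L$ is $\gamma^\perp$.

Since $R$ is closed, the $|R|$ rows of $L$ indexed by $R$ are supported in $R$. Each sums to zero, so they are linearly dependent. By uniqueness, $\gamma$ vanishes outside $R$. Choose its sign so that some $\gamma_k$ is positive, and let $e_i$ denote the coordinate vectors. If $\gamma_r\le0$ for a root $r$, then $\gamma_ke_r-\gamma_re_k$ is nonnegative, is positive at $r$, and lies in $\gamma^\perp$, the range of $L$. This contradicts (\ref{roots}), so $\gamma>0$ on $R$.

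Finally, (\ref{algebraic}) can be solved for $p$ exactly when $\sum_i\gamma_i(c_ig_i-\omega\mu_i)=0$. Since $\sum_i\gamma_i\mu_i>0$, this holds for exactly one $\omega$, namely (\ref{value}).

\emph{Part 2.} The vectors $g$ for which (\ref{algebraic}) is solvable form a linear subspace, so it suffices to find one outside it. Two nodes with no common ancestor have disjoint closed sets of ancestors $U$ and $V$. Take $g=1$ on $U$ and $g=0$ elsewhere. If $\omega\le0$, then (\ref{algebraic}) gives $Lp>0$ on $U$. If $\omega>0$, it gives $L(-p)>0$ on $V$. Both contradict Lemma~\ref{minimum}.
\end{proof}

\noindent\textbf{Remark 1: Comparison with the earlier routes.}
Any proof of Theorem~\ref{main} must produce a synchronized state, which Definition~\ref{sync} demands, and must find the support of $\gamma$. Our proof reuses that state to obtain convergence, at the sole cost of Lemma~\ref{decay}. Compared with the spectral route, we neither locate characteristic roots, nor compute their multiplicity, nor invoke a theorem linking them to solutions. Even for $L$, we use only its rank and not the algebraic simplicity of its zero eigenvalue. The contraction route starts, as we do, from (\ref{gap}) and the bound on the states. It then needs a second estimate across a link, an induction along paths with a waiting time for each link, and a comparison of upper and lower bounds over successive time windows; see, e.g., \cite[Prop.~2.8 and the proof of Thm.~2.1]{CCP}. Here these steps are replaced by the mean value theorem at a single node.\smallskip

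\noindent\textbf{Remark 2: Scope of the argument.}
Time invariance is what lets $\dot z$ solve (\ref{homogeneous}), so our proof does not cover the time-varying networks treated in \cite{Moreau,PC,CCP}. It does cover merely continuous initial conditions, as stated in \cite{SBP}, whereas \cite{SBPJ} assumes continuously differentiable ones. The values on the root components in Corollary~\ref{general} are already in \cite{SBP}, and exponential convergence on QSC digraphs is in \cite{SBPJ}. The latter paper also expresses the exponent through the characteristic roots. That refinement is not part of the theorem of \cite{SBP}, and we do not recover it.

\section{Examples and Conclusions}

We illustrate the two parts of the theorem with three nodes and $K=c_i=1$.\smallskip

\noindent\textbf{Example 1: Global consensus.}
Let $a_{12}=a_{31}=a_{32}=1$ and $a_{21}=2$, with no other links. The roots are nodes 1 and 2, and $\gamma$ is proportional to $(2,1,0)^T$. All three derivatives converge to
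\[
\omega^\star=\frac{2g_1+g_2}{3+2\tau_{12}+2\tau_{21}}.
\]

\noindent\textbf{Example 2: Convergence without consensus.}
Remove the two links between nodes 1 and 2, so that each becomes a root component. By Corollary~\ref{general}, the derivatives converge to $g_1$, $g_2$ and $(g_1+g_2)/2$, whatever the delays. The subspace in part 2 of Theorem~\ref{main} is the plane $g_1=g_2$.\smallskip

To conclude, with constant nonnegative weights and constant delays, the state derivatives of (\ref{system}) forget the initial conditions on every topology. Global synchronization is therefore equivalent to the solvability of the linear system (\ref{algebraic}). Quasi-strong connectivity is what makes that system solvable for all measurements, and the closed form (\ref{value}) is its compatibility condition.

\section*{Appendix: Proof of Corollary~\ref{general}}

\emph{Part 1.} Put $(Qw)_i=c_iw_i+K\sum_ja_{ij}\tau_{ij}w_j$. The function $wt+p$ solves (\ref{system}) if
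\[
Lw=0,\qquad (Qw)_i+K(Lp)_i=c_ig_i\quad\text{for all }i.
\]
The dimensions of the kernel and the range of $L$ add up to $N$. So these equations are solvable for every $g$, provided that no nonzero $w\in\ker L$ has $Qw$ in the range of $L$. Suppose that such a $w$ exists, with its sign chosen so that $m=\min_iw_i<0$. By Lemma~\ref{minimum}, the set $S=\{i:w_i=m\}$ is closed, and therefore $(Qw)_i=m\mu_i<0$ on $S$. Then $-Qw$ lies in the range of $L$ and is positive on a closed set, contradicting Lemma~\ref{minimum}.

Thus a solution $wt+p$ exists, and Lemma~\ref{decay} gives $\dot x\to w$ for every solution $x$. The nodes of a root component evolve independently of the others and form a QSC network, to which Theorem~\ref{main} applies.\smallskip

\noindent\emph{Part 2.} Let $z$, $B$ and $M(\cdot)$ be as in Lemma~\ref{decay} and its proof. Inequality (\ref{drop}) can be written as
\[
M(T+\tau+h)-2B/h\ \le\ (1-e^{-\beta h})\bigl(M(T)-2B/h\bigr).
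\]
Iterating from $M(1)\le2\beta B$, we get
\[
M\bigl(1+n(\tau+h)\bigr)\ \le\ 2B/h+2\beta B\,(1-e^{-\beta h})^n,\qquad n\ge1,
\]
and likewise for $-z$. Given $\varepsilon>0$, choose first $h$ and then $n$ large. This yields a time $T_\varepsilon>\tau$, independent of $z$ and $B$, such that $\|\dot z(t)\|_\infty\le\varepsilon B$ for $t\ge T_\varepsilon-\tau$.

On $[T_\varepsilon-\tau,T_\varepsilon]$, the function $z$ then stays within $\tau\varepsilon B$ of $z(T_\varepsilon)$ in the maximum norm. Moreover, (\ref{homogeneous}) reads
\[
K\bigl(Lz(t)\bigr)_i=-c_i\dot z_i(t)-K\sum_ja_{ij}\bigl(z_j(t)-z_j(t-\tau_{ij})\bigr),
\]
so $K|(Lz(T_\varepsilon))_i|\le\mu_i\varepsilon B$. Since $L$ is injective on a complement of its kernel, $z(T_\varepsilon)$ lies within $\kappa\varepsilon B$ of some $q\in\ker L$, where $\kappa$ depends only on the network parameters.

Fix $\varepsilon$ with $(\kappa+\tau)\varepsilon\le1/2$. Then $z-q$ solves (\ref{homogeneous}), has the same derivative as $z$, and is bounded by $B/2$ on $[T_\varepsilon-\tau,T_\varepsilon]$. Restarting at time $T_\varepsilon$ and repeating, we obtain $\|\dot z(t)\|_\infty\le2\beta B\,2^{-k}$ for $t>kT_\varepsilon$. Taking $z=x-wt-p$ completes the proof.\qed

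\end{document}
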